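# HOW FAR THE CURRICULUM LEARNING BOUND CAN BE TIGHTENED: THE TWO CLASS DEVIATIONS MULTIPLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhao, Meng and Xu model each class of a curriculum as a mixture of a target distribution and an error distribution. Their risk bound adds one deviation term per class. We determine the best expected target risk in this model when the target is separable by a halfspace in $\mathbb R^d$, $d\ge4$, and the class priors $\pi_\pm$ and mixing weights $\alpha_\pm$ are known. Put $\varepsilon_\pm=\pi_\pm(1-\alpha_\pm)/\alpha_\pm$. For all parameter values, the minimax risk from $n$ i.i.d. samples is, up to absolute constants,

$$\min\Big\{\pi_+,\ \pi_-,\ \sqrt{(\varepsilon_++\rho)(\varepsilon_-+\rho)}\Big\},\qquad \rho=\frac dn\ln\Big(2+\frac{n(\varepsilon_++\varepsilon_-)}d\Big).$$

Its limit in $n$ is exactly $\min\{\pi_+,\pi_-,\sqrt{\varepsilon_+\varepsilon_-}\}$. The upper bound holds for VC classes in general, through a randomized, improper and computationally inefficient learner. In contrast, for small deviations and large $d$, any method that outputs a linear classifier pays almost the whole sum $\varepsilon_++\varepsilon_-$. Our lower bound also shows that the logarithm in the known upper bound for PQ learning is necessary.

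*Key words and phrases.* Curriculum learning, self-paced learning, minimax lower bound, contamination, halfspaces.

## 1. Introduction.

*Curriculum learning* (CL) [2] and *self-paced learning* (SPL) [14] train on reliable examples first and admit doubtful ones later. Gong, Zhao, Meng and Xu [9] analyze these methods through a *pace distribution*. In each class it has the form $\alpha P^\pm_{\rm target}+(1-\alpha)E^\pm$, where $E^\pm$ is an error distribution and $\alpha$ decreases as learning proceeds. For equal class priors, their Theorem 4.6 bounds the target risk by an empirical risk, complexity and confidence terms, and the deviation

$$(1-\alpha)(\Delta_++\Delta_-),\qquad \Delta_\pm=\sqrt{1-\exp\{-D_{KL}(P^\pm_{\rm target}\|E^\pm)\}}.\tag{1}$$

They list a tighter bound and a theory for unequal priors as future work.

We address both questions by finding the smallest risk that any learner can guarantee from a sample of the pace distribution. Our standing assumptions are that the target is separable, that the sample is i.i.d., and that the priors and mixing weights are known. Risk is measured in expectation. The contributions are as follows.

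First, the two deviations multiply. For halfspaces in dimension $d\ge4$, Theorem 4.9 gives the minimax risk up to absolute constants for all priors, mixing weights and sample sizes, together with its exact limit. In the setting of (1), the limit lies between $\frac12(1-\alpha)\Delta_+\Delta_-$ and $\alpha^{-2}$ times this number (Corollary 2).

Second, the sample size enters through a logarithm that no learner can avoid. Suppose that one class is clean and the other has a fixed positive level of contamination. For fixed priors and $d\ge4$, the minimax risk then tends to zero at the rate $\sqrt{\ln n/n}$. The same construction closes a logarithmic gap left in [8] (Corollary 3).

Third, the additive form is correct for methods whose final output is one linear classifier, such as a self-paced linear SVM. When the deviations are small and $d$ is large, no choice of sample weights or stopping rule does appreciably better than the sum in the worst case (Theorem 5.1).

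Section 2 discusses earlier work and Section 3 gives the intuition. Section 4 proves the minimax theorem, and Section 5 applies it to CL/SPL. Section 6 contains further examples, and Section 7 concludes.

## 2. Related work.

The pace distribution is an i.i.d., class-wise form of malicious noise. At total noise rate $\eta$, the optimal error of deterministic classifiers is $\eta/(1-\eta)$ [12]. For randomized classifiers, Cesa-Bianchi et al. [6] proved a lower bound of half this value and attained it with samples larger than the domain. Blanc [3] recently attained it for every VC class, with an additional error $O(\sqrt{d/n})$, and showed that improper learners are necessary. Computationally efficient versions are studied in [13].

When $\alpha_+=\alpha_-=1-\eta$, the value in [3, 6] is the arithmetic mean of $\varepsilon_+$ and $\varepsilon_-$. We obtain the geometric mean, which can be smaller by an unbounded factor, and a matching finite-sample rate. Blanc's theorem covers adaptive adversaries, which we do not treat. Class-wise contamination also appears in [4], where each class is contaminated by the other class rather than by an arbitrary distribution.

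The case of one clean class has two close relatives. In *PQ learning*, Goldwasser et al. [8] proved an upper bound $O(\sqrt{d\ln n/n})$ and a lower bound $\Omega(\sqrt{d/n})$. They also found a square-root dependence on the noise in an agnostic version. Lee, Mehrotra and Zampetakis [16] obtain error $\tilde O(\sqrt{d/n})$ from positive examples and a reference distribution with a bounded density ratio, again by necessarily improper methods. To our knowledge, neither the two-parameter rate nor the necessity of its logarithm was known.

Several tools are borrowed.

- The dyadic rectangles of Lemma 4.2 and their embedding in $\mathbb R^4$ come from the $\epsilon$-net lower bound of Pach and Tardos [18], extended to higher dimensions in [15]. We add a second-moment argument that turns this configuration into a lower bound against all learners.
- Algorithm 1 uses an asymmetric form of the quadratic voting rule of [6]. As in [3], the rule is applied to a mixture of classifiers. The update follows the sleeping-experts method [5].
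- Guarantees like Lemma 4.7 are known, with better constants [1]. We include a short proof based on [11].
- Working inside the error region of a preliminary classifier is an idea from optimal PAC learning [10, 19].

## 3. Why the two deviations should multiply.

This section is motivation only. With unlimited data, a learner is in doubt only where both labels occur. Consider such a region, and suppose that an unknown fraction $\theta$ of it is truly negative. Let each class have target mass $\delta$ there.

To conceal the negative part, the errors must spread both labels evenly over the region. This takes mass $\delta\theta/(1-\theta)$ of false positive labels and mass $\delta(1-\theta)/\theta$ of false negative labels. The product of these masses is $\delta^2$ for every $\theta$, which suggests the risk $\sqrt{\varepsilon_+\varepsilon_-}$.

With finitely many samples, a negative part can be concealed without any false positive labels, because some truly positive parts also receive no positive example. Halfspaces offer many overlapping candidates for the negative part, so some unusually large candidates are empty by chance. This is the source of the logarithm.

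## 4. Minimax theory for the pace distribution.

### 4.1. Problem setting.

Labels are $y\in\{-1,1\}$, abbreviated to $\pm$ in indices. The training and target distributions share the priors $\pi_\pm>0$, and $\pi_*=\min\{\pi_+,\pi_-\}$. Given the label $y$, a training input has distribution

$$Q^y=\alpha_yP^y_{\rm target}+(1-\alpha_y)E^y,\qquad 0<\alpha_y\le1,$$

where $E^y$ is arbitrary. Eq. (6) of [9] is the case $\pi_\pm=1/2$, $\alpha_+=\alpha_-$. Define

$$\varepsilon_y=\frac{\pi_y(1-\alpha_y)}{\alpha_y},\qquad \varepsilon=\varepsilon_++\varepsilon_-,\qquad \rho=\frac dn\ln\Big(2+\frac{n\varepsilon}d\Big).$$

It is convenient to use the measures $P_y=\pi_yP^y_{\rm target}$ and $N_y=\varepsilon_yE^y$, whose total masses are $\pi_y$ and $\varepsilon_y$. The joint training distribution $Q$ and the target risk are then

$$Q(\cdot\times\{y\})=\alpha_y(P_y+N_y),\qquad \mathcal R(f)=\sum_yP_y(f\ne y).\tag{2}$$

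**Definition 4.1.** The minimax risk of a class $\mathcal H$ is

$$M_n(\mathcal H)=\inf_{\hat f}\ \sup\ \mathbb E\,\mathcal R(\hat f).$$

The supremum is over all $P_\pm,N_\pm$ such that $\mathcal R(h)=0$ for some $h\in\mathcal H$. The infimum is over all randomized learners that know $\pi_\pm,\alpha_\pm$ and receive $n$ i.i.d. examples from $Q$. The output need not lie in $\mathcal H$.

We write $\mathcal L_d$ for the classifiers $\mathrm{sgn}(\mathbf w\cdot\mathbf x+w_0)$ on $\mathbb R^d$, with $\mathrm{sgn}(0)=1$. This class has VC dimension $d+1$. For general classes we make the usual measurability assumptions. The unindexed letters $c,C$ denote positive absolute constants.

Each construction below has two *anchors* $\mathbf o_+,\mathbf o_-$, and every target classifier in the construction gives $\mathbf o_y$ the label $y$. Any mass of $P_y$ or $N_y$ that we do not assign explicitly is placed at $\mathbf o_y$.

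### 4.2. The lower bound.

Let $d\ge4$, $b=\lfloor d/4\rfloor$, $k\ge1$ and $t=2^k$. For $0\le j\le k$, a *rectangle of level $j$* in the grid $\{0,\dots,t-1\}^2$ is a product of dyadic intervals with $2^j$ and $2^{k-j}$ elements. The $t$ rectangles of each level partition the grid.

Take $b$ copies of the grid, and call their $L=b(k+1)t$ rectangles *nodes*. A hidden parameter $\omega$ selects one grid point in each copy. A node is *hit* if it contains the point selected in its copy. Exactly $L/t$ nodes are hit.

**Lemma 4.2.** *The nodes and two anchors can be placed at distinct points of $\mathbb R^d$ so that, for each $\omega$, some $h_\omega\in\mathcal L_d$ is negative on $\mathbf o_-$ and the hit nodes, and positive on $\mathbf o_+$ and the other nodes.*

*Proof.* Map the rectangle $[p,p']\times[q,q']$ to $(5^p,5^{-p'},5^q,5^{-q'})$, and map the grid point $(u,v)$ to $(5^{-u},5^u,5^{-v},5^v)$. The inner product of these vectors is at most $4$ if the rectangle contains the point, and at least $5$ otherwise.

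Give each copy its own four coordinates, padding the nodes with zeros. Let $\mathbf w$ concatenate the vectors of the selected points, padded likewise. Take $h_\omega(\mathbf x)=\mathrm{sgn}(\mathbf w\cdot\mathbf x-9/2)$, $\mathbf o_-=0$ and $\mathbf o_+=(5,5,0,\dots,0)$. □

**Lemma 4.3.** *Let $Q_\omega$ be distributions on a finite set that contains a distinct atom $z_v$ for each node $v$. Suppose that $Q_\omega(z_v)$ equals $0$ when $v$ is hit and a fixed number $a'\le1/(64n)$ otherwise. Suppose also that the masses of all other atoms do not depend on $\omega$. If $\omega$ is uniform, then for every node $v$ and every randomized test based on $n$ samples,*

$$\Pr(\text{test says unhit}\mid v\text{ hit})+\Pr(\text{test says hit}\mid v\text{ unhit})\ge\tfrac14.\tag{3}$$

*Proof.* First let the sample size be Poisson with mean $4n$. Given $\omega$, the counts of the atoms are independent Poisson variables, and an unhit node has mean $\zeta=4na'\le1/16$. Only the node counts in the copy containing $v$ matter, since all other counts are independent of these counts and of the point selected in that copy.

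Let $\nu$ be the law under which all node counts in this copy are independent Poisson$(\zeta)$. When the selected point is $p$, the likelihood ratio with respect to $\nu$ is

$$Z_p=e^{\zeta(k+1)}\,\mathbb 1\{\text{all }k+1\text{ rectangles containing }p\text{ have count }0\}.$$

Hence $\mathbb E_\nu Z_pZ_{p'}=e^{\zeta O(p,p')}$, where $O(p,p')$ is the number of rectangles containing both points.

Let $v$ have level $j$, and let $p,p'$ be independent and uniform in $v$. They share a rectangle of level $j-i$ exactly when their first coordinates lie in the same dyadic interval with $2^{j-i}$ elements. These events are nested in $i$ and have probabilities $2^{-i}$. The levels $j+i$ depend in the same way on the second coordinates. Thus $O=1+G_1+G_2$, where $G_1,G_2$ are independent and $\Pr(G_l\ge i)\le2^{-i}$.

The law $\nu_v$ of the counts given that $v$ is hit therefore satisfies

$$1+\chi^2(\nu_v\|\nu)=\mathbb Ee^{\zeta O}\le\frac{e^\zeta}{(2-e^\zeta)^2}\le\frac54.$$

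So its total variation distance from $\nu$ is at most $\frac12\sqrt{\chi^2}\le\frac14$. The law given that $v$ is unhit is the average of $\nu_{v'}$ over the other rectangles of level $j$, and is also within $1/4$ of $\nu$. The two error probabilities of any test thus sum to at least $1/2$.

A test for $n$ samples can be run on the Poisson sample by using its first $n$ elements, and answering "hit" if there are fewer. By Chebyshev's inequality, this increases the sum of the errors by at most $4n/(3n+1)^2\le1/4$. This proves (3). □

**Theorem 4.4.** *For $d\ge4$, $n\ge1$ and all $\pi_\pm,\alpha_\pm$,*

$$M_n(\mathcal L_d)\ge\min\{\pi_*,\sqrt{\varepsilon_+\varepsilon_-}\}\qquad\text{and}\qquad M_n(\mathcal L_d)\ge c\min\{\pi_*,\sqrt{\varepsilon\rho}+\rho\}.$$

*Proof.* **The first inequality.** Let $\delta=\min\{\pi_*,\sqrt{\varepsilon_+\varepsilon_-}\}$, which we may assume is positive. Define $\theta\in(0,1)$ by $\theta/(1-\theta)=\sqrt{\varepsilon_+/\varepsilon_-}$. Let $\mu$ be uniform on the unit circle in the first two coordinates. Let $A=\{\mathbf x:\mathbf u\cdot\mathbf x>w_0\}$ be an arc of measure $\theta$, with $\mathbf u$ uniform on the circle. Away from the anchors $\mathbf o_\pm=\pm\mathbf e_3$, set

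$$P_-=\tfrac\delta\theta\mu|_A,\qquad N_-=\tfrac\delta\theta\mu|_{A^c},\qquad P_+=\tfrac\delta{1-\theta}\mu|_{A^c},\qquad N_+=\tfrac\delta{1-\theta}\mu|_A.$$

These measures have masses at most $\pi_-,\varepsilon_-,\pi_+,\varepsilon_+$, respectively. The classifier $\mathrm{sgn}(w_0-\mathbf u\cdot\mathbf x+2x_3)$ has zero risk.

By (2), $Q$ does not depend on $A$. On the circle, both $P_+$ and $P_-$ average to $\delta\mu$ over $\mathbf u$. So every classifier $f$ has average risk at least $\delta\mu(f=-1)+\delta\mu(f=1)=\delta$.

**The second inequality when $n\varepsilon<4d$.** Here $\sqrt{\varepsilon\rho}+\rho\le5d/n$, and the classical argument of [7] applies. Draw $\mathbf w$ uniformly from $\{-1,1\}^{d-1}\times\{1\}$, and use the target $\mathrm{sgn}(\mathbf w\cdot\mathbf x)$ with $\mathbf o_\pm=\pm\mathbf e_d$. Let $P_y$ put mass $a=\min\{\pi_*/(d-1),1/(4n)\}$ at $yw_j\mathbf e_j$ for each $j<d$.

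The pair $\pm\mathbf e_j$ is absent from the sample with probability at least $1/2$. In that event $w_j$ is still uniform given the sample, and the pair contributes expected risk $a$. Hence $M_n(\mathcal L_d)\ge(d-1)a/2$, which suffices.

**The second inequality when $n\varepsilon\ge4d$.** Now $\rho\le\varepsilon$, so it is enough to obtain $c\min\{\pi_*,\sqrt{\varepsilon\rho}\}$. Exchanging the labels if necessary, assume $\varepsilon_-\ge\varepsilon/2$. Use Lemma 4.2 with uniform $\omega$, and put

$$\delta=\min\Big\{\pi_*,\frac{\varepsilon_-}t,\frac L{64n}\Big\},\qquad a=\frac\delta L.$$

Give each hit node $P_-$-mass $ta$. Give each unhit node $P_+$-mass $a$ and $N_-$-mass $ta$. The totals are at most $\delta$, $\delta$ and $t\delta$, so they fit within $\pi_-$, $\pi_+$ and $\varepsilon_-$.

The masses of the negative examples and of the anchors do not depend on $\omega$. Lemma 4.3 therefore applies with $z_v=(v,1)$ and $a'=\alpha_+a$. A node is hit with probability $1/t$, so it contributes expected risk

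$$a\Pr(\hat f(v)=1\mid\text{hit})+(1-\tfrac1t)\,a\Pr(\hat f(v)=-1\mid\text{unhit})\ge\frac a8.\tag{4}$$

Summing over the nodes gives $M_n(\mathcal L_d)\ge\delta/8$.

It remains to choose $k$. Let $\eta>0$ satisfy $z:=n\eta/b\ge8$, and take the largest $k\ge1$ with $(k+1)4^k\le z$. Then $\eta/t\ge L/n$. Maximality gives $z<(k+2)4^{k+1}$, so $z\le6(k+1)4^k$ and $2+z\le8^{k+1}$. Consequently $(k+1)^2t^2\ge z\ln(2+z)/16$, and

$$\min\Big\{\frac\eta t,\frac L{64n}\Big\}\ge\frac1{256}\sqrt{\frac{\eta b}n\ln\Big(2+\frac{n\eta}b\Big)}.\tag{5}$$

Apply this with $\eta=\varepsilon_-$. Since $d/7\le b\le d/4$, we have $z\ge2n\varepsilon/d\ge8$, and the right side of (5) is at least $c\sqrt{\varepsilon\rho}$. □

### 4.3. The matching upper bound.

The learner aggregates a finite family of *experts* on a block $(\mathbf x_i,y_i)_{i\le m}$. Expert $g$ has an initial weight $w_g>0$, with $\sum_gw_g\le1$, and predicts $g_i\in\{-1,1\}$ in round $i$. The family, weights and predictions may depend on independent auxiliary data and on all inputs of the block. The prediction $g_i$ may also depend on $y_1,\dots,y_{i-1}$. Write $c_y=1/\alpha_y$ and $\kappa=\max\{c_+,c_-\}$.

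---

**Algorithm 1** Asymmetric quadratic voting

**Input:** weighted experts and step sizes $\theta_\pm>0$.

Set $\beta_y=\theta_y/(1+\theta_y)$ and $\gamma=2\sqrt{\alpha_+\alpha_-\beta_+\beta_-}$. For $i=1,\dots,m$:

1. Let $W_y$ be the current total weight of the experts with $g_i=y$.
2. Predict $y$ with probability
$$p_i(y)=\frac{\alpha_{-y}\beta_{-y}W_y^2}{\alpha_-\beta_-W_+^2+\alpha_+\beta_+W_-^2}.$$
3. Read $y_i$ and set $\ell_i=c_{y_i}\,p_i(-y_i)$.
4. Multiply the weight of each correct expert by $1+\gamma\ell_i$, and that of each incorrect expert by $1-\beta_{y_i}$.

---

The algorithm is compared with each expert only on the examples that this expert classifies correctly.

**Lemma 4.5.** *For every expert $g$, with $m_y(g)=\#\{i:y_i=y\ne g_i\}$,*

$$\sum_{i:g_i=y_i}\ell_i\le\Big(\frac1\gamma+\kappa\Big)\Big(\ln\frac1{w_g}+\theta_+m_+(g)+\theta_-m_-(g)\Big).$$

*Proof.* The denominator $D$ in step 2 is positive and at least $\gamma W_+W_-$. If $y_i=y$, then $\ell_i=\beta_yW_{-y}^2/D$, so $\gamma\ell_iW_y\le\beta_yW_{-y}$. The total weight therefore never increases, and the final weight of $g$ is at most $1$. Taking logarithms gives

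$$\sum_{i:g_i=y_i}\ln(1+\gamma\ell_i)\le\ln\frac1{w_g}+\sum_ym_y(g)\ln(1+\theta_y).$$

Now use $\ln(1+\theta_y)\le\theta_y$ and $\ln(1+\gamma\ell_i)\ge\gamma\ell_i/(1+\gamma\kappa)$, which holds because $\ell_i\le\kappa$. □

**Lemma 4.6.** *Let $h$ be a function with $P_y(h\ne y)=0$ for both labels, and let the block be i.i.d. from $Q$. Suppose that, for a known $r>0$, some expert $g$, which may be chosen in hindsight, satisfies*

$$\mathbb E\ln\frac1{w_g}\le mr,\qquad \mathbb EU\le mr,\qquad\text{where }U=\#\{i:g_i\ne y_i=h(\mathbf x_i)\}.\tag{6}$$

*Then a learner that does not know $h$ achieves $\mathbb E\mathcal R(\hat f)\le\sqrt{\varepsilon_+\varepsilon_-}+12s$, where $s=\sqrt{\varepsilon r}+r$.*

*Proof.* The better constant classifier has risk $\pi_*$. We may therefore assume $\varepsilon_+\varepsilon_-\le\pi_*^2$ and $\varepsilon r\le\pi_*^2$. Since $c_y=1+\varepsilon_y/\pi_y$, it follows that

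$$\kappa r\le r+\frac{\varepsilon r}{\pi_*}\le s,\qquad c_{-y}^2\varepsilon_y\le2\varepsilon_y+\frac{2\varepsilon_{-y}^2\varepsilon_y}{\pi_*^2}\le2\varepsilon.\tag{7}$$

Draw $J$ uniformly from $\{1,\dots,m\}$. To compute $\hat f(\mathbf x)$, replace $\mathbf x_J$ by $\mathbf x$, build the experts, and return the prediction of Algorithm 1 in round $J$. This does not use $y_J$. If the test example is drawn from $Q$, the modified block is again i.i.d. and independent of $J$. The measure $P_y$ is carried by $\{h=y\}$ and is at most $c_yQ(\cdot\times\{y\})$. Hence

$$\mathbb E\mathcal R(\hat f)\le\frac1m\mathbb E\sum_{i:h(\mathbf x_i)=y_i}\ell_i\le\frac1m\mathbb E\sum_{i:g_i=y_i}\ell_i+\kappa r.\tag{8}$$

Put $a_y=\alpha_y\varepsilon_y+r$. Every mistake of $g$ is a mistake of $h$ or is counted by $U$, so $\mathbb Em_y(g)\le ma_y$. Set

$$\tau=\sqrt{r\min_ya_y},\qquad\sigma=\frac r\tau\le1,\qquad\theta_y=\frac\tau{a_y}\le\sigma,\qquad G=\sqrt{c_+c_-a_+a_-}.$$

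Then $1/\gamma\le(1+\sigma)G/(2\tau)$. Lemma 4.5 and (8) give

$$\mathbb E\mathcal R(\hat f)\le\Big(\frac{(1+\sigma)G}{2\tau}+\kappa\Big)(2+\sigma)\tau+\kappa r\le G+2\sigma G+3\kappa\tau+s.$$

We bound the first three terms by (7). In the last line below, $y$ is chosen so that $c_{-y}=\kappa$.

$$\begin{aligned}
G^2&=(\varepsilon_++c_+r)(\varepsilon_-+c_-r)\le\varepsilon_+\varepsilon_-+5s^2,\\
(\sigma G)^2&=\max_y\,(c_{-y}\varepsilon_yr+c_+c_-r^2)\le3s^2,\\
(\kappa\tau)^2&\le c_{-y}^2\varepsilon_yr+\kappa^2r^2\le3s^2.
\end{aligned}$$

The claim follows because $\sqrt5+5\sqrt3+1<12$. □

Using all labelings of the block by $\mathcal H$ as experts would give a logarithm of $n/d$. To reduce its argument to $n\varepsilon/d$, we begin with a preliminary classifier.

**Lemma 4.7.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and suppose $Q(h(\mathbf x)\ne y)\le\varepsilon$ for some $h\in\mathcal H$. From $m$ samples one can learn $f_0$ with $\mathbb E\,Q(f_0(\mathbf x)\ne y)\le15d/m+10\varepsilon$.*

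*Proof.* We use the one-inclusion theorem [11]: if a subset of a Boolean cube has VC dimension $D$, its induced subgraph has an orientation with all out-degrees at most $D$.

Fix $m+1$ inputs. Let $V_j$ be the set of label vectors within Hamming distance $j$ of a labeling by $\mathcal H$. If $V_j$ shatters $D\ge d+j$ coordinates, Sauer's lemma gives

$$2^D\le\binom D{\le d}\binom D{\le j}\le\binom{2D}{\le d+j}\le\Big(\frac{2eD}{d+j}\Big)^{d+j}.$$

This forces $D\le5(d+j)$.

Orient each edge of the full cube as in the first $V_j$ containing both its ends. A vertex at distance exactly $j$ from $V_0$ meets only edges oriented by $V_j$ or $V_{j+1}$. Its out-degree is thus at most $15d+10j$.

The learner inserts the test input among the training inputs at a uniformly random position. The known labels determine an edge, and the learner predicts according to its head. The error probability is the expected out-degree of the true label vector divided by $m+1$. The expected distance of that vector from $V_0$ is at most $(m+1)\varepsilon$, which gives the bound. □

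**Theorem 4.8.** *If $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, then for all $n,\pi_\pm,\alpha_\pm$,*

$$M_n(\mathcal H)\le\sqrt{\varepsilon_+\varepsilon_-}+C(\sqrt{\varepsilon\rho}+\rho).\tag{9}$$

*Proof.* The claim is trivial for $n\le2$. Otherwise take three disjoint blocks of size $m=\lfloor n/3\rfloor$. Let $h\in\mathcal H$ have zero target risk, so that $Q(h(\mathbf x)\ne y)\le\varepsilon$. Define the increasing concave function

$$\Phi(j)=d\ln\big(e(1+j/d)\big).$$

By Sauer's lemma, $\mathcal H$ has at most $e^{\Phi(j)}$ labelings on any $j$ points.

**The experts.** Learn $f_0$ from the first block by Lemma 4.7. Its expected error $q$ satisfies $mq\le15d+10m\varepsilon$. Let $A$ be the collection of examples in the second block that $f_0$ misclassifies. Write the third block as $(\mathbf x_i,y_i)_{i\le m}$.

For each labeling $\psi$ of $A$ by $\mathcal H$, choose $h_\psi\in\mathcal H$ with this labeling so as to minimize the size of

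$$D_\psi=\{i:h_\psi(\mathbf x_i)\ne f_0(\mathbf x_i)\}.$$

For each labeling $\chi$ of $(\mathbf x_i)_{i\in D_\psi}$ by $\mathcal H$, create an expert that follows $\chi$ on $D_\psi$ and follows $f_0$ elsewhere. Divide a unit of weight equally among the $\psi$, and then equally among the corresponding $\chi$. No label of the third block has been used.

Let $g$ be the expert for which both $\psi$ and $\chi$ are the labelings given by $h$. We verify (6) with $mr=2\Phi(30d+20m\varepsilon)$.

**The weight of $g$.** We have $\mathbb E|A|=mq$. Since $h$ was a candidate for $h_\psi$, we also have $\mathbb E|D_\psi|\le m(q+\varepsilon)$. Jensen's inequality yields

$$\mathbb E\ln(1/w_g)\le\Phi(mq)+\Phi(m(q+\varepsilon))\le mr.$$

**The mistakes of $g$.** Suppose $g_i\ne y_i=h(\mathbf x_i)$. Then $i\notin D_\psi$, so $h_\psi(\mathbf x_i)=f_0(\mathbf x_i)\ne y_i$. Let $F$ be the collection of examples in the last two blocks that $f_0$ misclassifies. Within $F$, the classifiers $h_\psi$ and $h$ differ on at least $U$ examples of the third block and on none of the second.

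Condition on $f_0$, and independently swap the $i$-th examples of these two blocks with probability $1/2$ for each $i$. This preserves their joint law and the collection $F$. Consider a fixed labeling of $F$ that differs from $h$ in at least $u$ places. All these places land in the third block with probability at most $2^{-u}$.

A union bound over labelings shows that $U\ge u$ has conditional probability at most $e^{\Phi(|F|)}2^{-u}$. Summing these bounds, truncated at $1$, over $u\ge1$ gives

$$\mathbb EU\le\frac{\mathbb E\Phi(|F|)}{\ln2}+2\le\frac{\Phi(2mq)}{\ln2}+2\le mr.$$

The last step uses $\Phi(30d)>4$. Since $r\le C\rho$, Lemma 4.6 proves (9). □

We can now state the main result.

**Theorem 4.9.** *For all $d\ge4$, $n\ge1$, priors $\pi_\pm>0$ and weights $\alpha_\pm\in(0,1]$,*

$$c\min\Big\{\pi_*,\sqrt{(\varepsilon_++\rho)(\varepsilon_-+\rho)}\Big\}\le M_n(\mathcal L_d)\le C\min\Big\{\pi_*,\sqrt{(\varepsilon_++\rho)(\varepsilon_-+\rho)}\Big\}.$$

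*Moreover, $\lim_{n\to\infty}M_n(\mathcal L_d)=\min\{\pi_*,\sqrt{\varepsilon_+\varepsilon_-}\}$.*

*Proof.* We have $(\varepsilon_++\rho)(\varepsilon_-+\rho)=\varepsilon_+\varepsilon_-+\varepsilon\rho+\rho^2$. Combine Theorem 4.4, Theorem 4.8 with VC dimension $d+1$, and the constant classifier. For the limit, note that $\rho\to0$. □

The upper bound also has a dimension-free form for the norm-bounded classifiers considered in Corollary 1 of [9].

**Corollary 1.** *Let $R,B$ be known, and suppose that all inputs have norm at most $R$. Suppose that some $\mathbf w$ with $\|\mathbf w\|\le B$ satisfies $y\,\mathbf w\cdot\mathbf x\ge1$ almost surely under the target. Then a learner attains the bound (9) with $d=\lceil R^2B^2\rceil$.*

*Proof.* Let $h(\mathbf x)=\mathrm{sgn}(\mathbf w\cdot\mathbf x)$ if $|\mathbf w\cdot\mathbf x|\ge1$, and let $h(\mathbf x)=0$ otherwise. Take $m=n$. For $0\le j\le m$ and $I\subseteq\{1,\dots,j+d\}$ with $|I|\le d$, use as an expert the perceptron that updates on its $l$-th mistake exactly when $l\in I$. Give it weight $e^{-\Phi(j)}/((j+1)(j+2))$. This is at least $e^{-3\Phi(j)}$, and the weights sum to at most $1$.

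Consider the perceptron that updates exactly on those mistakes for which $h(\mathbf x_i)=y_i$. By the perceptron mistake bound [17], it makes at most $R^2B^2$ updates, so $U\le d$. It is one of the experts with $j=\#\{i:h(\mathbf x_i)\ne y_i\}$, and $\mathbb Ej\le m\varepsilon$. Thus (6) holds with $mr=3\Phi(m\varepsilon)$, and Lemma 4.6 applies. □

## 5. Consequences for CL/SPL.

### 5.1. The divergence bound revisited.

We return to the parameters of [9], namely $\pi_\pm=1/2$ and a common weight $\alpha$. Let $M_n^{KL}$ be the minimax risk for $\mathcal L_d$ under the additional known constraints

$$D_{KL}(P^y_{\rm target}\|E^y)\le K_y,\qquad K_y\in[0,\infty].$$

Put $\Delta_y=\sqrt{1-e^{-K_y}}$.

**Corollary 2.** *Let $d\ge4$, and let $M_n'$ be the risk in Theorem 4.9 for the weights $\alpha_y'=1-(1-\alpha)\Delta_y^2$. Then $M_n'\le M_n^{KL}\le M_n'/\alpha$ for every $n$. In particular,*

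$$\frac{1-\alpha}2\,\Delta_+\Delta_-\le\lim_{n\to\infty}M_n^{KL}\le\frac{1-\alpha}{2\alpha^2}\,\Delta_+\Delta_-.$$

*Proof.* Take an instance with weights $\alpha'_y$ and error distributions $\tilde E^y$. Set

$$E^y=e^{-K_y}P^y_{\rm target}+(1-e^{-K_y})\tilde E^y.$$

This satisfies the divergence constraint and gives the same $Q^y$ with weight $\alpha$. Hence $M_n'\le M_n^{KL}$.

Conversely, take a constrained instance with target classifier $h$. The data-processing inequality gives $E^y(h=y)\ge e^{-K_y}$, and therefore $Q^y(h=y)\ge\alpha_y'$. So $Q^y$ is a mixture with weight $\alpha'_y$ on the separable target $\tilde P^y=Q^y(\cdot\mid h=y)$. Since $P^y_{\rm target}\le\tilde P^y/\alpha$, we obtain $M_n^{KL}\le M_n'/\alpha$.

The limit exists because minimax risk is nonincreasing in $n$. Its bounds follow from Theorem 4.9, using $\varepsilon_y'=(1-\alpha)\Delta_y^2/(2\alpha_y')$ and $\alpha\le\alpha_y'\le1$. □

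For the best learner, the sum in (1) thus becomes a product. For unequal priors, a common $\alpha$ and unrestricted error distributions, Theorem 4.9 gives the limit $\min\{\pi_*,\sqrt{\pi_+\pi_-}\,(1-\alpha)/\alpha\}$.

### 5.2. Methods that output a linear classifier.

The bound of [9] applies to members of the hypothesis class, and the self-paced SVM tested there returns a halfspace. This restriction alone forces an additive cost.

**Theorem 5.1.** *Let $k\ge2$ be an integer with $2k\le d$ and $k\max\{\varepsilon_+,\varepsilon_-\}\le\pi_*$. For every $n$ and every randomized learner with outputs in $\mathcal L_d$, some instance separable by $\mathcal L_d$ has*

$$\mathbb E\mathcal R(\hat f)\ge(1-1/k)(\varepsilon_++\varepsilon_-).$$

*Conversely, class-weighted empirical risk minimization over $\mathcal L_d$ has worst-case expected risk at most $\varepsilon_++\varepsilon_-+o(1)$ as $n\to\infty$.*

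*Proof.* Let $\mathbf v_{y,i}$, for $y=\pm1$ and $i\le k$, be distinct standard basis vectors. Let $\mathbf o_{-y}$ be the centroid of $\mathbf v_{y,1},\dots,\mathbf v_{y,k}$. Draw $i_+,i_-$ uniformly from $\{1,\dots,k\}$.

Put $P_y$-mass $\varepsilon_y$ at each $\mathbf v_{y,i}$ with $i\ne i_y$, and put all of $N_y$ at $\mathbf v_{y,i_y}$. A separating vector is given by $\mathbf w\cdot\mathbf v_{y,i}=y$ for $i\ne i_y$ and $\mathbf w\cdot\mathbf v_{y,i_y}=-ky$. The training distribution does not depend on $i_\pm$.

Both label regions of a halfspace classifier are convex. So for each $y$, the output either misclassifies $\mathbf o_{-y}$ or gives the label $-y$ to some $\mathbf v_{y,i}$. The first alternative costs $\pi_{-y}-(k-1)\varepsilon_{-y}\ge\varepsilon_y$. The second costs at least $(1-1/k)\varepsilon_y$ on average over $i_y$. The costs for the two values of $y$ arise at different points, so they add.

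For the converse, weight each example with label $y$ by $1/\alpha_y$. The population objective is $\sum_y(P_y+N_y)(f\ne y)$. It dominates $\mathcal R(f)$ and is at most $\varepsilon$ at the target classifier. Uniform convergence for VC classes completes the proof. □

In the setting of Corollary 2, the same examples give the lower bound

$$\Big(1-\frac1k\Big)\frac{1-\alpha}2\,(\Delta_+^2+\Delta_-^2)$$

for linear outputs, provided that $2k\le d$ and $k(1-\alpha)\le\alpha$. The contrast is greatest when exactly one class is clean. The unrestricted minimax risk then tends to zero, while the worst-case risk of every linear-output method stays bounded away from zero.

## 6. Further examples.

### 6.1. A sharp lower bound for PQ learning.

In the model of [8], the learner receives $n$ correctly labeled examples from a training distribution and $n$ unlabeled examples from an arbitrary test distribution. Its classifier may abstain. The loss is the abstention probability under the training distribution plus the misclassification probability under the test distribution.

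**Corollary 3.** *Let $d\ge4$ and $n\ge2d$. For every PQ learner for $\mathcal L_d$, there is an instance on which the loss is at least $c\sqrt{(d/n)\ln(2+n/d)}$ with probability at least $1/32$.*

*Proof.* Use Lemma 4.2 with uniform $\omega$, and choose $k$ as in (5) with $\eta=1$. Put $\delta=\min\{1/t,L/(64n)\}$ and $a=\delta/L$. The training distribution has mass $a$ at each unhit node and its remaining mass at $\mathbf o_+$. The test distribution is uniform on the nodes. It reveals nothing about $\omega$, and it gives each node mass $1/L\ge ta$.

Charge $ta$ for each hit node on which the output is $1$. Charge $a$ for each unhit node on which the output is $-1$ or an abstention. The total charge is at most the PQ loss, and it is at most $2\delta$.

By Lemma 4.3 and the computation in (4), the mean charge is at least $\delta/8$. The charge is therefore at least $\delta/16$ with probability at least $1/32$, and the same holds for some fixed $\omega$. Now apply (5). □

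For $n\ge d^2$ and fixed failure probability below $1/32$, this matches the upper bound $O(\sqrt{d\ln n/n})$ of [8].

### 6.2. Two assumptions that cannot be dropped.

Let $\mathbf x_0,\mathbf o_+,\mathbf o_-$ be affinely independent points.

*Separability.* Take $\varepsilon_+=0$ and $0<\varepsilon_-\le\pi_*$. Give $\mathbf x_0$ the $P_+$-mass $\varepsilon_-/2$. Give it also mass $\varepsilon_-$ under either $P_-$ or $N_-$. The two instances have the same $Q$ but opposite optimal labels at $\mathbf x_0$, and the wrong label costs an extra $\varepsilon_-/2$. Without separability, the minimax excess risk is therefore at least $\varepsilon_-/4$, although $\varepsilon_+\varepsilon_-=0$.

*Knowledge of the weights.* Take $\pi_\pm=1/2$, and let $Q^y$ put mass $\alpha$ at $\mathbf o_y$ and mass $1-\alpha$ at $\mathbf x_0$. This distribution arises with weights $(\alpha_+,\alpha_-)=(1,\alpha)$ and $\mathbf x_0$ positive. It also arises with weights $(\alpha,1)$ and $\mathbf x_0$ negative. The limiting minimax risk is zero in each model. A learner that does not know which model holds has risk at least $(1-\alpha)/4$ in one of them.

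## 7. Conclusion.

For separable halfspaces in dimension at least four, with known priors and mixing weights, we have determined the minimax risk of learning from the pace distribution of [9] up to absolute constants, and its limit exactly. The class deviations enter through their geometric mean, and sampling adds $\rho$ to each of them. Methods that return one linear classifier cannot attain this risk in general.

Several questions remain open. We have not determined whether the logarithm is needed for halfspaces in dimensions two and three, or under the margin assumption of Corollary 1. Our learners are inefficient, and we do not know how close a polynomial-time method can come to the geometric mean.
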